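# Power-of-2-Arms for Structured Bandit Learning With Switching Costs: A Characterization by Realizable Sample Complexity

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An edge server must often learn over an exponentially large family of related models while storing very few of them. We study the corresponding adversarial bandit problem, in which the losses lie in a known convex class and loading an arm costs $\beta$. For unrelated arms, Shi, Lin and Jiao showed that holding two arms lowers the regret from order $T^{2/3}$ to order $\sqrt T$. We determine the regret with two arms for every convex class. Let $n(\epsilon)$ be the number of Bernoulli samples needed to find an $\epsilon$-optimal arm when the mean losses are fixed and some arm has loss zero. Up to factors logarithmic in $T$ and the number of arms, and an additive $\sqrt{\beta T}$, the minimax regret is
$$\inf_{\epsilon>0}\{\epsilon T+\beta\,n(\epsilon)\}.$$
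The upper bound holds even if the player is charged for both arms. The lower bound uses time-correlated noise and holds for any fixed number of held arms. For linear, convex and submodular losses, the second arm recovers, up to logarithms, the $\sqrt T$ bounds known without switching costs. In contrast, we exhibit a class with $\tilde O(\sqrt T)$ ordinary regret on which no number of held arms improves on $T^{2/3}$.

## KEYWORDS

Structured bandits, switching costs, minimax regret, realizable sample complexity

## 1 INTRODUCTION

An edge server that hosts machine-learning models can keep only a few of them, and it pays for each download. The candidate models are seldom unrelated. They may be all ensembles of a few predictors, or all parameter settings of one architecture. There are then exponentially many arms, but their losses obey a linear, convex or other constraint. This paper asks how well one can learn in this situation when the data are adversarial.

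For $K$ unrelated arms, the regret without switching costs is $\tilde O(\sqrt{KT})$ [3]. With unit switching costs and one arm at a time, it is $\tilde\Theta(K^{1/3}T^{2/3})$ [2, 11], and the exact logarithmic factor was found in [16]. Shi, Lin and Jiao [20] discovered that a player who holds two arms can attain $O(K\sqrt{\beta T\ln K})$, and they named this effect the power-of-2-arms. Extra observations [10] and certain feedback graphs [8] can also restore the $\sqrt T$ rate. These results do not use relations among the losses, and they leave two questions.

First, the bound of [20] says nothing once $K\ge\sqrt T$. A general theory of structured adversarial bandits exists [15], but it does not charge for switches. Batching converts its $\sqrt T$ bounds into $T^{2/3}$ bounds, which is also the rate for combinatorial bandits with switching costs [12]. *For which loss structures does a second arm give $\sqrt T$ regret, and what is the regret when it does not?*

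Second, the player in [20] has three advantages. She sees two losses simultaneously, she pays for only one of them, and she moves between her two arms for free. *Which of these is responsible for the improvement?*

Theorem 3.1 answers the first question through a much simpler problem. Suppose that each arm fails with a fixed probability, that the vector of these probabilities belongs to the loss class, and that some arm never fails. Let $n(\epsilon)$ be the number of trials needed to find an arm that fails with probability at most $\epsilon$. This *realizable* problem has no changing losses, no exploration cost and no switching cost. Nevertheless, the minimax regret with two arms is essentially $\inf_\epsilon\{\epsilon T+\beta n(\epsilon)\}$.

For unrelated arms, $n(\epsilon)$ is about $K/\epsilon$, which gives $\sqrt{\beta KT}$. The one-arm rate $(\beta K)^{1/3}T^{2/3}$ is what the same formula gives with the non-realizable sample complexity $K/\epsilon^2$. Thus, the transition in [20] corresponds to the familiar gap between realizable and agnostic learning.

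The same theorem answers the second question. Our upper bound charges the average loss of the held arms and needs no free changes. Our lower bound grants all three advantages. Simultaneous observation therefore accounts for the rate.

The upper bound rests on a dichotomy. Compare the apparently best arm with another arm over a window whose length is inversely proportional to their expected gap. If this comparison has large variance, the player can profit from its fluctuations and needs no information. If no comparison has large variance, each is as informative as a Bernoulli trial in the realizable problem.

Several ingredients come from earlier work. Using loss differences, and paying for time correlation by reacting within an episode, are ideas of [20]. Related mechanisms are the steering of [8] and the detours of [16], to which our Lemma 4.2 is closest. The Bayesian analysis and its conversion by minimax duality follow [6, 19]. Our intermediate complexity measure is in the spirit of the exploratory distributions of [7] and the decision-estimation coefficient [9, 14, 15]. The new contributions are the dichotomy, the matching lower bound, and the resulting equivalence with realizable learning. Our results are information-theoretic, and we make no claim of computational efficiency.

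## 2 PROBLEM FORMULATION

In this section, we describe the model, an application, and the performance metric. Throughout, $c$ and $C$ denote positive universal constants whose values may change.

### 2.1 Structured Bandit Learning With Switching Costs

Let $\mathcal K$ be a finite set of $K\ge2$ arms. A *loss class* is a convex set $\mathcal F\subseteq\mathbb R^{\mathcal K}$ that contains $0$, is closed under adding constants, and satisfies $\max f-\min f\le1$ for all $f\in\mathcal F$. The horizon is $T\ge2$, and the switching cost satisfies $1\le\beta\le T$.

An oblivious adversary chooses an *environment*. It consists of a distribution $Q_x$ on $[0,1]^T$ for each arm $x$. Writing $f_t(x)$ for the mean of the $t$-th coordinate of $Q_x$, we require $f_t\in\mathcal F$ for every $t$.

The player may *load* an arm $x$ at cost $\beta$. This creates a copy of $x$ whose loss sequence is drawn from $Q_x$, independently of everything else. Dropping a copy is free. In each time-slot, she holds between $1$ and $M$ copies and observes their current losses.

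If every $Q_x$ is a point mass, this is the usual adversarial model with losses in $\mathcal F$. If the losses are also unrestricted, it is the model of [20] without paid full feedback. Product distributions give independent observation noise. General distributions allow the noise of a copy to be correlated in time.

### 2.2 An Example Motivated by Edge AI

Suppose that the cloud offers weighted ensembles of $d$ predictors, with weights on a fine grid. Then $K$ is exponential in $d$. Under a convex prediction loss, the loss in each time-slot is convex in the weights, however the data drift. Loading an arm means downloading an ensemble. The distribution $Q_x$ allows for random effects of a deployment that persist while it stays on the server.

### 2.3 Performance Metric

The regret is the player's expected total loss and loading cost, minus $\min_{a}\sum_t f_t(a)$. We consider two rules for her loss.

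- Under the *active-arm rule* of [20], she selects one held copy before seeing the current losses, and pays its loss. Let $R_M$ be the minimax regret.
- Under the *average rule*, she pays the average loss of the held copies. Let $\bar R_2$ be the minimax regret for $M=2$.

Selecting the active arm uniformly shows that $R_M\le\bar R_2$ for all $M\ge2$. There are never more drops than loads, so charging for drops would at most double $\beta$. Hence, bounds on $\bar R_2$ also cover two-point feedback [1] in which every change of either point is charged.

## 3 THE MINIMAX REGRET ($M\ge2$)

In this section, we state the characterization and prove the lower bound behind it.

### 3.1 Realizable Sample Complexity

Consider an unknown $h\in\mathcal F$ with $\min h=0$. Sampling arm $y$ returns an independent Bernoulli variable with mean $h(y)$. Let $n(\epsilon)$ be the smallest number of adaptive samples with which some algorithm, for every such $h$, outputs an arm $\hat x$ satisfying $h(\hat x)\le\epsilon$ with probability at least $2/3$. Define
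$$\rho\triangleq\sqrt{\beta T}+\inf_{\epsilon>0}\{\epsilon T+\beta n(\epsilon)\}.$$

**Theorem 3.1.** *For every loss class and every $M\ge2$,*
$$\frac{c\,\rho}{M\sqrt{\ln K}}-\sqrt{\beta T}\ \le\ R_M\ \le\ \bar R_2\ \le\ C\sqrt{\ln K\,\ln T}\;\rho .\tag{1}$$

In particular, let $M$ and $\beta$ be fixed, and let the class vary with $T$ so that $\ln K$ is polylogarithmic in $T$. Then the regret is $\tilde O(\sqrt T)$ if and only if $n(\epsilon)=\tilde O(\sqrt T)$ for some $\epsilon=\tilde O(1/\sqrt T)$. More generally, a sample complexity of order $\epsilon^{-\alpha}$ with $\alpha>1$ gives regret $\tilde\Theta(T^{\alpha/(\alpha+1)})$.

The proof passes through a geometric quantity. For $u>0$, let
$$\phi(u,z)\triangleq\frac{z^2}{u+|z|}.$$
This function increases in $|z|$, decreases in $u$, and is homogeneous of degree one. It also satisfies $\phi(\kappa u,z)\ge\phi(u,z)/\kappa$ for $\kappa\ge1$. Define the *detection complexity* $N(\epsilon)$ by
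$$\frac1{N(\epsilon)}\triangleq\inf_{\substack{g\in\mathcal F\\ \min g=\epsilon}}\ \max_{p}\ \inf_{\substack{h\in\mathcal F\\ \min h\le0}}\ \mathbb E_{y\sim p}\,\phi\big(g(y),h(y)-g(y)\big).\tag{2}$$
Here $p$ ranges over distributions on $\mathcal K$, and the maximum is attained by upper semicontinuity. We call a maximizer a *detector* for $g$. Moving $h$ toward $g$ decreases $\phi$, so the inner infimum can be restricted to $\min h=0$.

**Lemma 3.2.** *We have $2/\epsilon\le N(\epsilon)\le2K/\epsilon$. Moreover, $sN(s)\le\epsilon N(\epsilon)$ whenever $s\ge\epsilon$.*

*Proof.* The choice $h=g-\epsilon$ gives $\phi\le\epsilon/2$ at every arm. Conversely, $\phi\ge\epsilon/2$ wherever $h\le0$, so the uniform distribution achieves $\epsilon/(2K)$. For the last claim, multiply $g$ and $h$ by $\epsilon/s$ and use homogeneity. ∎

**Lemma 3.3.** *For $\epsilon\le1$, we have $N(\epsilon)\le720\,n(\epsilon/4)+36/\epsilon$. For all $\epsilon>0$, we have $n(6\epsilon)\le24N(\epsilon)\ln K$.*

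We also need two standard information inequalities. Write $H^2(P,Q)=1-\sum\sqrt{PQ}$, and note that $2H^2(P,Q)\le\sum(P-Q)^2/(P+Q)$.

**Lemma 3.4.** *(a) If $|X|\le1$ and $\mathbb E_PX^2\le v$ with $v>0$, then*
$$D_{\rm KL}(Q\|P)\ge\tfrac14\,\phi(v,\mathbb E_QX-\mathbb E_PX).$$
*(b) Suppose that a procedure adaptively samples arms $y_1,\dots,y_n$. Sampling $y$ gives an outcome in a finite set, with law $P_y$ under $P$ and $Q_y$ under $Q$. Suppose that $\mathbb E_P\sum_iH^2(P_{y_i},Q_{y_i})\le\eta$. Then every event $E$ determined by the run satisfies $|P(E)-Q(E)|\le\sqrt{20\eta}$. If $P(E)=0$, then $Q(E)\le20\eta$.*

Appendix A proves Lemma 3.4, and Appendix B proves Lemma 3.3.

### 3.2 A Lower Bound on the Regret

**Theorem 3.5.** *If $\sqrt{\beta/T}\le\epsilon\le1$ and $\beta N(\epsilon)\ge6000M^2\epsilon T$, then $R_M\ge\epsilon T/32$.*

To limit what a copy reveals, the adversary keeps its noise constant over long blocks. However, a player with several arms can exploit such noise by moving to a lucky copy. We therefore use noise that almost always raises the loss above a common floor.

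### 3.3 Lower Bound Analysis

**3.3.1 The adversary.** Write $N=N(\epsilon)$. By (2), there is $g\in\mathcal F$ with $\min g=\epsilon$ such that every $p$ admits $h\in\mathcal F$ with
$$\min h=0,\qquad \mathbb E_p\,\phi(g,h-g)\le2/N.\tag{3}$$
Note that $g\le2$ and $h\le1$.

Divide time into blocks of length $L=\lceil\beta/\epsilon\rceil$. Then $L\le2\beta/\epsilon$ and $L\le T$. For $v\in\{g,h\}$, define an environment $e_v$ as follows. Throughout a block, a copy of $y$ has loss $(1+Z)/2$. The variables $Z\in\{-1,0,1\}$ are independent across blocks and copies, with
$$\Pr(Z=1)=\tfrac14\big(v(y)-\tfrac\epsilon2\big)_+,\qquad\Pr(Z=-1)=\tfrac14\big(\tfrac\epsilon2-v(y)\big)_+.$$
The mean loss is $\frac12+\frac18(v-\frac\epsilon2)$, which belongs to $\mathcal F$.

Fix an arm, and let $P$ and $Q$ be the laws of $Z$ under $e_g$ and $e_h$. Write $z=h-g$ and $\phi=\phi(g,z)$ at this arm. We bound $(P-Q)^2/(P+Q)$ at each outcome.

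- At $1$, we have $|P-Q|\le|z|/4$ and $P\ge g/8$. If $z\ge0$, then $Q\ge z/4$, and otherwise $|z|\le g$. Thus $P+Q\ge(g+|z|)/16$, and the term is at most $\phi$.
- At $-1$, the term equals $Q\le\epsilon/8$. It vanishes unless $h<\epsilon/2$, in which case $\phi\ge g/6\ge\epsilon/6$.
- At $0$, we have $P+Q\ge1$, so the term is at most $z^2/16\le\phi/4$.

Consequently,
$$H^2(P,Q)\le2\phi.\tag{4}$$

**3.3.2 What the player can detect.** Fix a player. A *draw* occurs when a copy is held for the first time within a block, and it reveals that copy's $Z$. Order simultaneous draws arbitrarily. Let $S$ be the number of loads, and let $n_0=M\lceil T/L\rceil\le2MT/L$. There are at most $n_0+S$ draws.

Consider the first $n_0$ draws, appending draws of a fixed arm if the run ends earlier. Let $p$ be the average distribution of their arms under $e_g$, and choose $h$ by (3). No draw is negative under $e_g$. Let $\alpha$ be the probability under $e_h$ that one of these draws is negative. By (4) and Lemma 3.4(b),
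$$\alpha\le\frac{80n_0}{N}\le\frac{160M\epsilon T}{\beta N}\le\frac1{36M}.$$

**3.3.3 The resulting regret.** Under $e_h$, each draw is negative with conditional probability at most $\epsilon/8$. Let $Y$ count the negative draws. Count separately the first negative draw among the first $n_0$, the later ones among the first $n_0$, and those after the $n_0$-th draw. This gives
$$\mathbb EY\le\alpha\Big(1+\frac{\epsilon n_0}8\Big)+\frac\epsilon8\,\mathbb ES.$$
The player's loss is at least $T/2-LY/2$, while the best arm has mean loss $T/2-\epsilon T/16$. Since $\epsilon L/16\le\beta$, the loading cost covers the term containing $\mathbb ES$. Also, $L/2\le\beta/\epsilon\le\epsilon T$. The regret is therefore at least
$$\frac{\epsilon T}{16}-\alpha\Big(\frac L2+\frac{\epsilon Ln_0}{16}\Big)\ \ge\ \frac{\epsilon T}{16}-\alpha\Big(1+\frac M8\Big)\epsilon T\ \ge\ \frac{\epsilon T}{32}.$$
This proves Theorem 3.5. ∎

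## 4 THE POWER-OF-2-ARMS FOR GENERAL LOSS CLASSES

In this section, we give the matching upper bound under the average rule.

### 4.1 Harvest-Or-Probe (HOP)

We begin with a reduction. The player replaces each observed loss by an independent Bernoulli variable with that mean. This preserves the functions $f_t$ and her expected cost, so it suffices to treat environments with binary losses. She then has finitely many deterministic strategies, since at most two loads per slot are useful. By the minimax theorem, it suffices to bound her Bayesian regret under every finitely supported prior on environments.

Fix such a prior, and let $a$ be the best arm of the random environment. Fix $\epsilon\in(0,1]$, and let $J=\lceil\log_2(2/\epsilon)\rceil$. HOP uses episodes of length $L$, the smallest power of two with $L\ge\beta/\epsilon$. We pad the last episode with zero losses, which cannot reduce the regret.

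Within an episode, all expectations are conditional on the preceding history. Let $f$ be the average of $f_t$ over the episode, and define
$$\bar f=\mathbb E f,\qquad x\in\arg\min\bar f,\qquad\delta(y)=\bar f(y)-\bar f(x),\qquad r=\mathbb E[f(x)-f(a)].$$
Thus, $x$ is the primary arm, and $r$ is its expected regret per slot.

**Idea 1: Give every comparison the cost of a switch.** Let $m(y)$ be the smallest number in $\{1,2,4,\dots\}$ that is at least $\beta/(\delta(y)+\epsilon)$. Then $m(y)$ divides $L$, and
$$\beta\le m(y)\big(\delta(y)+\epsilon\big)\le2\beta.\tag{5}$$
Partition the episode into *$y$-windows* of length $m(y)$. Take fresh copies of $y$ and $x$ (two copies if $y=x$), and let $d_t$ be the loss of the first minus that of the second. Let $D(y)$ be the average of $d_t$ over a uniformly chosen $y$-window. Then $\mathbb ED(y)=\delta(y)$. Define $V(y)=\mathbb E[D(y)^2]$.

**Idea 2: Harvest a large variance.** A large $V(y)$ means that loss differences persist within windows. One observed difference then predicts which arm to keep.

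**Idea 3: Otherwise, probe as in the realizable problem.** A small $V(y)$ means that $D(y)$ has no larger a second moment, up to a constant, than a Bernoulli variable with mean $\delta(y)+r$. Hence, the detectors in (2) apply.

> **Algorithm 1: Harvest-Or-Probe (one episode)**
>
> Drop all copies, and compute $x,\delta,r,m,V$ from the posterior.
>
> *Step 1 (rest).* If $r\le2\epsilon$, load $x$ and hold it for the episode.
>
> *Step 2 (harvest).* Otherwise, if some $y$ has $V(y)\ge12(\delta(y)+r)$, do the following in each $y$-window. Replace the held copies by fresh copies of $x$ and $y$, and choose a uniform slot $\tau$ in the window. After slot $\tau$, keep only $x$ with probability $(1+d_\tau)/2$, and otherwise keep only $y$.
>
> *Step 3 (probe).* Otherwise, let $s_j=2^{j-1}r$ for $0\le j<J$, and let $p_j$ be a detector for $g_j=\delta+s_j$. Draw $j$ uniformly and $y\sim p_j$. Hold $x$ for the episode, and hold a fresh copy of $y$ during one uniformly chosen $y$-window.

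Step 3 is well defined because $g_j\in\mathcal F$ and $\min g_j=s_j$.

### 4.2 Regret Analysis

**Theorem 4.1.** *For every loss class and every $\epsilon\in(0,1]$,*
$$\bar R_2\le5\epsilon T+10\beta+768\,\lceil\log_2(2/\epsilon)\rceil\,\beta N(\epsilon)\ln K.\tag{6}$$

The regret of an episode is its expected cost minus $L\,\mathbb Ef(a)$. We bound it for harvesting and probing episodes, and then sum over episodes.

**4.2.1 Inside a harvesting episode.**

**Lemma 4.2.** *The regret of a harvesting episode is at most zero.*

*Proof.* Write $m=m(y)$ and $\delta=\delta(y)$. Fix a window and the loss sequences of its two copies, and let $\bar d$ be the average of $d_t$ in the window. Relative to the copy of $x$, the player loses $d_t/2$ at $t\le\tau$. At $t>\tau$, she loses $(1-d_\tau)d_t/2$ in expectation. Averaging over $\tau$, her relative loss in the window is
$$\frac{m\bar d}2-\frac1{2m}\sum_{\tau<t}d_\tau d_t=\frac{m\bar d}2-\frac{m^2\bar d^{\,2}-\sum_td_t^2}{4m}\le\frac{m\bar d}2-\frac{m\bar d^{\,2}}4+\frac14.$$
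Each window has two loads. Taking expectations and using (5), the regret per slot is at most
$$r+\frac\delta2-\frac{V(y)}4+\frac{2\beta+1/4}m\le r+\frac\delta2-3(\delta+r)+\frac94(\delta+\epsilon).$$
This is non-positive because $\epsilon<r/2$. ∎

**4.2.2 Inside a probing episode.** Let $I$ be the mutual information between $a$ and the actions and observations of the episode, under the current posterior.

**Lemma 4.3.** *A probing episode has regret at most $Lr+3\beta$, and $r\le384J\,\epsilon N(\epsilon)\,I$.*

*Proof.* The two loads cost $2\beta$. By (5), holding $y$ adds expected loss $m(y)\delta(y)/2\le\beta$. This proves the first claim.

Let $f^a=\mathbb E[f\mid a]$, which lies in $\mathcal F$ by convexity. Let $u_a=f^a(x)-f^a(a)$, so that $u_a\le1$ and $\mathbb Eu_a=r$. Because the copies are fresh,
$$z_a(y)\triangleq\mathbb E[D(y)\mid a]-\mathbb ED(y)=f^a(y)-f^a(x)-\delta(y).$$
Step 2 did not apply, so $V(y)\le24g_j(y)$ for all $y$ and $j$. The pair $(j,y)$ is independent of the environment, and the player observes $D(y)$. Apply Lemma 3.4(a) to the law of $D(y)$ and its conditional law given $a$. We obtain
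$$I\ge\frac1{96J}\sum_{j}\mathbb E_a\,\mathbb E_{y\sim p_j}\,\phi\big(g_j(y),z_a(y)\big).\tag{7}$$

Suppose that $u_a\ge r/2$. Then $s_j\le u_a<2s_j$ for some $j<J$. The function $h=f^a-f^a(x)+s_j$ lies in $\mathcal F$, and it satisfies $h(a)\le0$ and $h-g_j=z_a$. By (2) and Lemma 3.2,
$$\mathbb E_{p_j}\phi(g_j,z_a)\ge\frac1{N(s_j)}\ge\frac{s_j}{\epsilon N(\epsilon)}\ge\frac{u_a}{2\epsilon N(\epsilon)}.$$
Finally, $\mathbb E[u_a\mathbf 1_{\{u_a\ge r/2\}}]\ge r/2$. Substituting into (7) proves the second claim. ∎

**4.2.3 Across episodes.** A resting episode has regret at most $2\epsilon L+\beta$. Since $\beta\le\epsilon L\le2\beta$, Lemmas 4.2 and 4.3 show that every episode has regret at most
$$5\epsilon L+768J\beta N(\epsilon)\,I.$$
By the chain rule, the expected sum of the values of $I$ is at most the entropy of $a$, which is at most $\ln K$. The padded horizon is at most $T+L$, and $5\epsilon L\le10\beta$. Theorem 4.1 follows. ∎

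**4.2.4 The final regret.** We now prove Theorem 3.1. Define
$$\epsilon_*=\inf\{\epsilon>0:\beta N(\epsilon)\le\epsilon T\},\qquad\Psi=T\min\{1,\epsilon_*\}.$$
Lemma 3.2 gives $\sqrt{2\beta/T}\le\epsilon_*<\infty$, so $\Psi\ge\sqrt{\beta T}\ge\beta$. Applying its last claim on either side of $\epsilon_*$ gives, for every $\kappa>1$,
$$\beta N(\kappa\epsilon_*)\le\epsilon_*T/\kappa,\qquad\beta N(\epsilon_*/\kappa)\ge\kappa\epsilon_*T.\tag{8}$$

*Step-1: $\bar R_2\le C\sqrt{\ln K\ln T}\,\Psi$.* Take $\kappa=2\sqrt{\ln K\ln T}$. If $\kappa\epsilon_*\le1$, use (6) and (8) with $\epsilon=\kappa\epsilon_*$. Otherwise, holding one arm throughout has regret at most $2T\le2\kappa\Psi$.

*Step-2: $R_M+\sqrt{\beta T}\ge\Psi/(2560M)$.* Take $\epsilon=\Psi/(80MT)$. By (8) and the monotonicity of $N$, we have $\beta N(\epsilon)\ge6400M^2\epsilon T$. If $\epsilon\ge\sqrt{\beta/T}$, apply Theorem 3.5. Otherwise, the claim follows from $R_M\ge0$.

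*Step-3: $\Psi\le800\rho$.* Choose $\epsilon_0$ with $\epsilon_0T+\beta n(\epsilon_0)\le\rho$, and let $\epsilon=800\rho/T$. We may assume $\epsilon\le1$. Since $\epsilon/4\ge\epsilon_0$ and $\rho^2\ge\beta T$, Lemma 3.3 gives $\beta N(\epsilon)\le721\rho\le\epsilon T$. Hence $\epsilon_*\le\epsilon$.

*Step-4: $\rho\le C\sqrt{\ln K}\,\Psi$.* If $\epsilon_*\ge1$, then $\rho\le2T$ because $n(1)=0$. Otherwise, take $\kappa=2\sqrt{\ln K}$. Lemma 3.3 and (8) give $\beta n(6\kappa\epsilon_*)\le12\sqrt{\ln K}\,\Psi$. Use $\epsilon=6\kappa\epsilon_*$ in the definition of $\rho$.

Together, these steps give (1). ∎

**Remark 1.** The proof also bounds dynamic regret, a direction proposed in [20]. Suppose that the comparator may change arms at most $S$ times, with $S$ known. Delaying its changes to episode boundaries costs at most $SL\le S\beta N(\epsilon)$. In each episode, let $a$ be its current arm. The information about $a$ is at most the information about the entire comparator sequence, whose entropy is at most $(S+1)\ln(KT)$. Thus, (6) holds up to a constant with $\ln K$ replaced by $(S+1)\ln(KT)$.

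## 5 RESULTS FOR SPECIFIC LOSS CLASSES

In this section, we apply the characterization to several classes. Suppose that $N(\epsilon)\le\Gamma/\epsilon$ for all $\epsilon\in[1/T,1]$. Then
$$\bar R_2\le C\sqrt{\beta\,\Gamma\,T\ln K\ln T}.\tag{9}$$
To see this, take $\epsilon=\sqrt{\beta\Gamma\ln K\ln T/T}$ in (6), or hold one arm if this value exceeds $1$.

### 5.1 The Case of Linear Losses

**Corollary 5.1.** *If $\mathcal F$ spans a space of dimension $d$, then $N(\epsilon)\le2d/\epsilon$. Hence, $\bar R_2\le C\sqrt{\beta dT\ln K\ln T}$.*

*Proof.* Fix $g$. The functions $w=(h-g)/g$ lie in a $d$-dimensional space. The Kiefer–Wolfowitz theorem [17] gives a distribution $p$ with $\|w\|_\infty^2\le d\,\mathbb E_pw^2$ throughout this space. If $\min h\le0$, then $\|w\|_\infty\ge1$, and
$$\mathbb E_p\phi=\mathbb E_p\frac{g\,w^2}{1+|w|}\ge\frac{\epsilon\|w\|_\infty^2}{d(1+\|w\|_\infty)}\ge\frac\epsilon{2d}.\qquad∎$$

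For fixed $\beta$, this is within a $\sqrt{\ln T}$ factor of the bound of [5], which has no switching costs. Unrelated arms are the case $d=K$.

### 5.2 The Case of Convex and Submodular Losses

**Corollary 5.2.** *(a) Let $\mathcal X\subset\mathbb R^d$ be compact and convex with diameter at most $1$. Let the mean losses $f_t:\mathcal X\to[0,1]$ be convex and $G$-Lipschitz, where $G\ge1$. Under the average rule, two arms attain regret $Cd^{3/2}\sqrt{\beta T}\ln^2(2dGT)$ against the best point of $\mathcal X$.*

*(b) For submodular mean losses $f_t:\{0,1\}^d\to[0,1]$, the same bound holds with $G=d$.*

The proof is in Appendix C. For fixed $\beta$, part (a) matches the $\tilde O(d^{3/2}\sqrt T)$ bound of [4] for noisy adversarial convex bandits without switching costs.

### 5.3 A Case Where More Arms Do Not Help

These examples might suggest that a second arm always recovers the regret without switching costs. This is false, because a search can be cheap in losses and still require many loads.

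**Proposition 5.3.** *Let $T=k^3$ for an integer $k\ge2$, and let $\beta=1$. There is a loss class with $2k^2$ arms whose one-arm regret without switching costs is $O(\sqrt{T\ln T})$, but for which $R_M\ge T^{2/3}/4$ for every $M$. The lower bound uses fixed, noise-free losses.*

*Proof.* Let $\nu=k^2$. There are arms $y_i$ and $a_i$ for $1\le i\le\nu$. The class consists of the functions
$$f(y_i)=\theta+\frac{b_i}2,\qquad f(a_i)=\theta-\frac{b_i}{2k},\qquad\theta\in\mathbb R,\quad b\ge0,\quad\sum_ib_i\le1.$$

For the lower bound, take $\theta=1/2$ and let $b$ be the indicator of a uniform index $i^*$. Fix a deterministic player, and consider her first $\lfloor\nu/2\rfloor$ loads when all losses equal $1/2$. With probability at least $1/2$, none has index $i^*$. In that case, she either makes more than $\nu/2$ loads or never holds $a_{i^*}$. Both alternatives give regret at least $k^2/2$, and the regret is never negative.

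For the upper bound, maintain exponential weights $q_t$ on the indices, and let $p_t(i)=\min\{q_t(i),1/\nu\}$. Play $y_i$ with probability $p_t(i)$ and $a_i$ with probability $q_t(i)-p_t(i)$. After observing loss $\ell_t$, assign index $i$ the estimate $(1-\ell_t)\mathbf 1_{\{y_i\text{ played}\}}/p_t(i)$.

This estimate is non-negative and has mean $1-\theta_t-b_{t,i}/2$. Also, $\sum_iq_t(i)/p_t(i)\le2\nu$. The usual exponential-weights analysis [3] with rate $\eta=\sqrt{\ln\nu/(\nu T)}$ gives, for every $i$,
$$\frac12\,\mathbb E\sum_t\big(b_{t,i}-\langle q_t,b_t\rangle\big)\le\frac{\ln\nu}\eta+\eta\nu T=2\sqrt{\nu T\ln\nu}.$$
The expected loss in slot $t$ is at most $\theta_t-\langle q_t,b_t\rangle/(2k)+1/\nu$. Some $a_i$ is a best arm, so the regret is at most $2\sqrt{T\ln\nu}+k$. ∎

## 6 CONCLUSION

We have characterized adversarial bandit learning with two arms and switching costs, for every convex loss class, by a realizable sample complexity. The rate is due to simultaneous observation. Free exploration, free changes of the active arm, and any fixed number of further arms improve it by at most logarithmic factors, apart from the additive $\sqrt{\beta T}$ term.

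Three limitations remain. First, our worst-case strategy comes from minimax duality, and efficient versions remain to be found. Second, the factors of $\ln K$ in (1) are polynomial in the dimension for discretized continuous problems. Third, the general lower bound uses noise that is correlated in time, and particular classes may be easier without it.

## A PROOF OF LEMMA 3.4

(a) Let $z=\mathbb E_QX-\mathbb E_PX$. For $|\lambda|\le1$, we have $e^{\lambda X}\le1+\lambda X+\lambda^2X^2$. The variational formula for relative entropy gives
$$D_{\rm KL}(Q\|P)\ge\lambda\mathbb E_QX-\ln\mathbb E_Pe^{\lambda X}\ge\lambda z-\lambda^2v.$$
Take $\lambda=z/(2v+2|z|)$.

(b) This is a form of Hellinger subadditivity (see [13]), and we include a proof. Let $\Lambda_i$ be the square root of the likelihood ratio of $Q$ to $P$ after $i$ samples. Under $P$, the process $\Lambda_i^2$ is a supermartingale. Given the past and $y_i$, the mean of $\Lambda_i$ is $\Lambda_{i-1}(1-H^2(P_{y_i},Q_{y_i}))$.

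Let $\Lambda^*$ be the first value exceeding $2$, or $\Lambda_n$ if there is none. Then
$$1-\mathbb E_P\Lambda^*\le2\eta,\qquad\mathbb E_P(\Lambda^*-1)^2\le2-2\,\mathbb E_P\Lambda^*\le4\eta.$$
Moreover, $\Lambda_n\ge\Lambda^*-2(\Lambda^*-1)^2$, because the right-hand side is negative when $\Lambda^*>2$. Hence, the affinity $A=\mathbb E_P\Lambda_n$ is at least $1-10\eta$, and $1-A^2\le20\eta$. The claims follow from $|P(E)-Q(E)|\le\sqrt{1-A^2}$ and, when $P(E)=0$, from $A^2\le1-Q(E)$. ∎

## B PROOF OF LEMMA 3.3

### B.1 From an Algorithm to a Detector

Fix $g\in\mathcal F$ with $\min g=\epsilon\le1$. Take an algorithm with accuracy $\epsilon/4$ and $n=n(\epsilon/4)$ samples. Let $P$ be the law of its run on Bernoulli means $g/2$. Under $P$, let $p_1$ be its average sampling distribution (arbitrary if $n=0$), and let $p_2$ be the law of its output.

Fix $h\in\mathcal F$ with $\min h=0$, and let $Q$ be the law of the run on means $h/2$. The event $E=\{h(\hat x)\le\epsilon/2\}$ has $Q(E)\ge2/3$. Write $z=h-g$ and $\phi=\phi(g,z)$.

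If $P(E)\ge1/3$, then $\mathbb E_{p_2}\phi\ge\epsilon/18$, because $\phi\ge\epsilon/6$ wherever $h\le\epsilon/2$.

Otherwise, $Q(E)-P(E)\ge1/3$. We have $g+h\le3$ and $g+|z|\le\min\{4,2(g+h)\}$. The two Bernoulli laws at each arm therefore satisfy
$$2H^2\le\frac{z^2}{2(g+h)}+\frac{z^2}2\le3\phi.$$
Lemma 3.4(b) now gives $n\,\mathbb E_{p_1}\phi\ge1/360$.

In both cases, $p=(p_1+p_2)/2$ satisfies $\mathbb E_p\phi\ge1/(720n+36/\epsilon)$.

### B.2 From Detectors to an Algorithm

With a fixed sample budget, there are finitely many deterministic algorithms. By the minimax theorem, it suffices to succeed under each finitely supported prior on $h$. Let $a$ be a zero of $h$, and let $g$ be the current posterior mean of $h$.

If $\min g\le\epsilon$, stop and output a minimizer $\hat x$ of $g$. By Markov's inequality, $h(\hat x)>6\epsilon$ has posterior probability at most $1/6$.

Otherwise, sample from a detector for $g$. The posterior mean of $h$ given $a$ lies in $\mathcal F$ and vanishes at $a$. The outcome at $y$ has second moment $g(y)$. By Lemmas 3.4(a) and 3.2, the sample carries at least $1/(4N(\epsilon))$ information about $a$.

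The total information is at most $\ln K$, so the expected number of samples is at most $4N(\epsilon)\ln K$. More than $24N(\epsilon)\ln K$ samples are therefore needed with probability at most $1/6$. The total failure probability is at most $1/3$. ∎

## C PROOF OF COROLLARY 5.2

### C.1 A Gaussian Detector

Exploratory distributions for convex functions were constructed in [6, 7], and Gaussian smoothing is central to the algorithm of [4]. We choose a Gaussian by a variational problem and obtain the $L^1$ estimate that (2) requires.

**Lemma C.1.** *Let $B\ge1$ and $s\in(0,1]$. Let $U:\mathbb R^d\to\mathbb R$ be convex and $B$-Lipschitz, with $\min U=0$ and $U(x)\ge\|x\|-1$. There is a Gaussian distribution $\mu$ with $\mathbb E_\mu U\le s/4$ such that*
$$\mathbb E_\mu|U-W|\ge\frac{c\,s}{d\ln(2dB/s)}$$
*for every convex $B$-Lipschitz function $W$ that takes a value at most $-s$.*

*Proof.* Let $Z$ be a standard Gaussian vector and $\gamma=s/(4d)$. Minimize
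$$\mathbb EU(m+AZ)-\gamma\ln|\det A|$$
over vectors $m$ and invertible matrices $A$. A minimizer exists because $\mathbb EU(m+AZ)\ge\max\{\|m\|,\sqrt{2/\pi}\,\|A\|\}-1$. Let $\mu$ be the law of $m+AZ$.

Put $\tilde U(z)=U(m+Az)$ and $\tilde W(z)=W(m+Az)$. These functions are Lipschitz, so we may differentiate under the expectation. The first-order conditions are
$$\mathbb E\nabla\tilde U(Z)=0,\qquad\mathbb E[\nabla\tilde U(Z)Z^\top]=\gamma\,\mathrm{Id}.\tag{10}$$
If $\tilde U(z_0)=0$, convexity gives $\mathbb E\tilde U\le\mathbb E\langle\nabla\tilde U(Z),Z-z_0\rangle=\gamma d=s/4$. It follows that $\|A\|\le2$, so $\tilde U$ and $\tilde W$ are $2B$-Lipschitz.

Rotate coordinates so that $\tilde W(be_1)\le-s$ for some $b\ge0$. This preserves (10). Let $\sigma^2=C_0\ln(2dB/s)$ for a large universal constant $C_0$. Let $\hat Z_1$ be $Z_1$ clipped to $[-\sigma,\sigma]$, and put $w=\frac12+\hat Z_1/(2\sigma)\in[0,1]$. Define the linear functional
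$$\mathcal L(F)=\mathbb E\big[w\,\big(F(Z)+\langle\nabla F(Z),be_1-Z\rangle\big)\big].$$
Tangent planes of $\tilde W$ lie below it and $\mathbb Ew=1/2$, so $\mathcal L(\tilde W)\le-s/2$.

Next, $\psi=\tilde U(0)-\tilde U(Z)+\langle\nabla\tilde U(Z),Z\rangle$ is non-negative. By (10) and Jensen's inequality, its mean is at most $\gamma d$. Also by (10), for large $C_0$,
$$\mathbb E[w\,\partial_1\tilde U]\ge\frac{\gamma-2B\,\mathbb E(|Z_1|-\sigma)_+}{2\sigma}\ge\frac\gamma{4\sigma}.$$
Since $\tilde U(0)\ge0$, we obtain $\mathcal L(\tilde U)\ge-\gamma d+b\gamma/(4\sigma)$. With $\Delta=\tilde U-\tilde W$ and $d'=d+b/(4\sigma)$, this yields
$$\mathcal L(\Delta)\ge\gamma d'.\tag{11}$$

Gaussian integration by parts gives $\mathcal L(\Delta)=\mathbb E[\Delta(Z)\,\Xi]$, where
$$\Xi=w\,(1+d-\|Z\|^2+bZ_1)-(\partial_1w)(b-Z_1).$$
On the event $\max_i|Z_i|\le\sigma$, we have $|\Xi|\le3d\sigma^2+2b\sigma\le8\sigma^2d'$. Its complement has probability at most $2de^{-\sigma^2/2}$. In addition, $\|\Xi\|_{L^4}\le C(d+b)\le C\sigma d'$.

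We may assume $\mathbb E|\Delta|\le1$. The Gaussian Poincaré inequality then gives $\|\Delta\|_{L^2}\le1+4B$. By (11) and Hölder's inequality,
$$\gamma d'\le8\sigma^2d'\,\mathbb E|\Delta|+CB\sigma d'\big(2de^{-\sigma^2/2}\big)^{1/4}.$$
For large $C_0$, the last term is at most $\gamma d'/2$. Hence $\mathbb E|\Delta|\ge\gamma/(16\sigma^2)$. ∎

### C.2 Convex Losses

Translate so that $0\in\mathcal X$. Let $\lambda=\ln(2dGT)$, $\Lambda=C_1Gd\lambda$ and $\theta=1/(T\Lambda)$, where $C_1$ is a large universal constant. Let $\mathcal K\subseteq\mathcal X$ be any finite $\theta$-net. Let $\mathcal F$ consist of the restrictions to $\mathcal K$ of convex $G$-Lipschitz functions on $\mathcal X$ with range at most $1$. We claim that
$$N(\epsilon)\le Cd^2\lambda^2/\epsilon\qquad\text{for }\epsilon\in[1/T,1].\tag{12}$$

Write $\zeta(x)$ for the distance from $x$ to $\mathcal X$. Extend each such function to $\mathbb R^d$ by
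$$f^\sharp(x)=\min_{x'\in\mathcal X}\{f(x')+G\|x-x'\|\}+\Lambda\zeta(x).$$
This extension is convex and $(G+\Lambda)$-Lipschitz, and it agrees with $f$ on $\mathcal X$. If $\pi(x)$ is a net point nearest to $x$, then
$$|f^\sharp(x)-\Lambda\zeta(x)-f(\pi(x))|\le G(\zeta(x)+\theta).\tag{13}$$

Take $g$ with $\min_{\mathcal K}g=\epsilon$, and put $s=\min_{\mathcal X}g\in[\epsilon/2,\epsilon]$. The function $U=g^\sharp-s$ satisfies $U\ge\Lambda\zeta$ and meets the assumptions of Lemma C.1 with $B=G+\Lambda$. Let $\mu$ be the resulting Gaussian, and let $p$ be its image under $\pi$. Then $\mathbb E_\mu\zeta\le\epsilon/\Lambda$, and (13) gives $\mathbb E_pg\le2\epsilon$.

If $\min_{\mathcal K}h\le0$, apply the lemma with $W=h^\sharp-s$. Using (13) for both $g$ and $h$,
$$\mathbb E_p|h-g|\ge\frac{c\,\epsilon}{d(\lambda+\ln C_1)}-\frac{4\epsilon}{C_1d\lambda}\ge\frac{c'\epsilon}{d\lambda},$$
where $c'>0$ is universal once $C_1$ is fixed large enough. By the Cauchy–Schwarz inequality,
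$$\mathbb E_p\,\phi(g,h-g)\ge\frac{(\mathbb E_p|h-g|)^2}{\mathbb E_pg+\mathbb E_p|h-g|}\ge\frac{c\,\epsilon}{d^2\lambda^2}.$$
This proves (12).

The net can be chosen with $\ln K\le Cd\lambda$. Restricting the comparator to it costs at most $G\theta T\le1$. Part (a) now follows from (9).

### C.3 Submodular Losses

For $x\in[0,1]^d$, let $S_x=\{i:x_i>\xi\}$, where $\xi$ is uniform on $[0,1]$. The Lovász extension $\hat f(x)=\mathbb Ef(S_x)$ of a submodular function is convex [18], and it has the same minimum and maximum as $f$. If $f$ has range at most $1$, then $\hat f$ is $d$-Lipschitz after the cube is rescaled to diameter $1$.

Use (12) with a net that contains the vertices. Given a submodular $g$, draw $x$ from a detector for $\hat g$ and sample the set $S_x$. The function $\phi$ is jointly convex, being the perspective of $w^2/(1+|w|)$. Hence,
$$\mathbb E\,\phi\big(g(S_x),h(S_x)-g(S_x)\big)\ge\mathbb E\,\phi\big(\hat g(x),\hat h(x)-\hat g(x)\big).$$
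Thus, (12) also holds for the submodular class with $G=d$. Part (b) follows from (9) with $K=2^d$. ∎
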